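\documentclass[12pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\title{Semi-Supervised Estimation of Two-Sample Functionals via Multi-Index Conditional Imputation without the Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Semi-supervised estimators of two-sample functionals regress a pairwise comparison on the covariates of the two units, usually through a scalar index so as to avoid multivariate smoothing. We show that the index need not be scalar. Consider a bounded comparison that is monotone in one outcome, covariates with bounded densities, and a $q$-dimensional pair score that keeps a bounded density when either unit is held fixed. From $n$ labels per arm, the regression of the comparison on the score can be estimated with mean absolute error $O(\sqrt{\log n/n})$, for every $q$ and every H\"older exponent $s>0$. For the Mann--Whitney comparison with an additive score, this is the exact minimax rate when $s<q/2$. The upper bound needs no model, no smoothness of the covariate laws and no lower bound on the score density. It persists in index models with unknown coefficients. We also show that the link of a full-rank pairwise multi-index model on Euclidean space is automatically close to a superposition of sinusoids of small total weight. This gives sample complexity polynomial in the dimension. Finally, under an index model with a prespecified score, we obtain root-$n$ asymptotically normal estimators of group and aggregate functionals under unknown covariate shift, in every dimension and with no smoothness of the density ratio.
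\end{abstract}

\noindent\textbf{Keywords:} semi-supervised inference; two-sample comparison; multi-index model; minimax rate; covariate shift

\noindent\textbf{MSC 2020:} 62G08, 62G20, 62C20.

\section{Introduction}\label{sec:intro}

\subsection{Motivation and Pairwise Comparison}

Many treatment--control contrasts have the form $\Delta=E\{L(Y_2,Y_1)\}$ for independent outcomes $Y_2$ and $Y_1$. The Mann--Whitney probability $P(Y_2>Y_1)$ is the leading example. When outcomes are scarce and covariates are plentiful, one can estimate
\[
 m(x_2,x_1)=E\{L(Y_2,Y_1)\mid X_2=x_2,X_1=x_1\}
\]
from labelled pairs and average the fit over all covariate pairs.

\citet{xu2026} carry this out within groups. They regard multivariate smoothing as impractical, and therefore assume that $m$ is a twice differentiable function of one index $\beta_2^\top x_2+\beta_1^\top x_1$. The assumption is restrictive: Gaussian outcomes whose means and variances are linear in the covariates already need two indices. Their discussion asks for more flexible conditional estimators, and for methods that allow the unlabelled covariates to come from another population.

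Classical theory suggests that both requests are expensive. A regression function of $q$ variables with smoothness $s$ is estimable only at rate $n^{-s/(2s+q)}$ \citep{stone1982}. With outcomes missing at random, root-$n$ estimation of a mean is impossible if the smoothness exponents of the regression and the propensity sum to less than $q/2$ \citep{robins2009}. We show that neither barrier is present for pairwise index models. The property that makes them tractable is that neither unit alone determines any part of the index. The dimension of the index does not affect the rate.

\subsection{Related Literature}

Semi-supervised estimation of pairwise functionals is studied by \citet{tan2025}, \citet{kim2025} and \citet{xu2026}. The efficiency theory of \citet{kim2025} takes a consistent regression fit as an input, whereas our question is how accurate such a fit can be. Augmented estimators that transport pairwise effects to another population appear in a recent preprint \citep{transport2026}. Probabilistic index models \citep{thas2012} specify a parametric regression of a comparison on pair covariates, typically on $X_2-X_1$. Our results cover the fully nonparametric version of that regression.

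For dyadic regression on the whole pair of $d$-dimensional covariates, \citet{graham2021} obtain the minimax exponent $s/(2s+d)$. Kernel averages over pairs can converge at the root-$n$ rate, as \citet{frees1994} and \citet{gine2007} show for densities of functions of several observations. This requires the degenerate part of the $U$-statistic to be negligible. The usual bias--variance bound for a $q$-dimensional score is
\begin{equation}\label{eq:kernel}
 h^s+n^{-1/2}+(n^2h^q)^{-1/2};
\end{equation}
see \citet{cattaneo2024} for $q=1$. It gives the root-$n$ rate only if $s\ge q/2$, and otherwise gives $n^{-2s/(2s+q)}$. We replace the last term of \eqref{eq:kernel} by $\{q\log(1/h)/n\}^{1/2}$.

Several of our tools have other origins. \citet{dks2016} use Fourier sparsity to learn sums of independent variables. Approximating a convolution operator from logarithmically many samples goes back to \citet{alon1994}, and our projection is a form of atomic-norm denoising \citep{bhaskar2013}. The dyadic decomposition of an order relation is classical in the study of triangular truncation \citep{kwapien1970}. The passage from factorizations to Fourier norms is in the spirit of \citet{bozejko1984}. We select the index by the method of \citet{yatracos1985}, and use cross-fitted augmentation as in \citet{chernozhukov2018}.

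\subsection{Methodological Challenges and Approach}

When $s$ is small relative to $q$, negligible bias requires cells so small that most of them contain no labelled pair. Local averaging is then useless. We instead project the histogram of labelled pairs onto a convex set that expresses the independence of the two arms. The support function of this set is an operator norm. The degenerate part of the histogram is very large in $L_2$, but in this operator norm it is only of order $q\log(1/h)/n$.

A second difficulty is that a comparison such as $\ind\{y_2>y_1\}$ has infinite rank and, for continuous outcomes, infinite nuclear norm. We split it along dyadic outcome quantiles and project each piece separately. Every piece has a bounded factorization, while the noise decays geometrically across levels. The errors therefore add up without a further logarithm.

\subsection{Contributions and Organization}

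Theorem~\ref{thm:upper} is the main result, a near-parametric bound for the conditional comparison in every dimension. Theorem~\ref{thm:lower} shows that its rate is exact, including the logarithm. Theorem~\ref{thm:index} treats unknown index coefficients. Theorem~\ref{thm:spectral} describes the spectral structure of links and allows the dimension to grow. Theorem~\ref{thm:clt} and Corollary~\ref{cor:agg} give root-$n$ inference with and without covariate shift.

Section~\ref{sec:method} defines the estimators, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their scope. Notation, lemmas and proofs are in Appendices~\ref{app:A}--\ref{app:C}.

\section{Grouped Semi-Supervised Estimation}\label{sec:method}

\subsection{Targets and Data Structure}

There are $K$ independent groups. We omit the group index until aggregation. Arm $r\in\{1,2\}$ provides $n_r$ labelled copies of $O_r=(Y_r,X_r)$, with $Y_r$ real and $X_r$ in a Borel subset $\mathcal X_r$ of a Euclidean space. It also provides $N_r$ unlabelled covariates with law $Q_r$. Put $n=\min(n_1,n_2)$ and $H=L(Y_2,Y_1)$. We write $P$ for expectation over an independent labelled pair, and $Q=Q_2\otimes Q_1$. The target is
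\[
 \Delta=\iint m(x_2,x_1)\,dQ_2(x_2)\,dQ_1(x_1).
\]

We consider two designs. In the \emph{nested design}, $Q_r$ is the law of $X_r$, so $\Delta=E(H)$, and the outer sample consists of all $M_r=n_r+N_r$ covariates. In the \emph{shifted design}, $Q_r$ is another unknown law, and the outer sample consists of the $M_r=N_r\ge n$ unlabelled covariates.

A \emph{pair score} is a measurable map $\Phi:\mathcal X_2\times\mathcal X_1\to[0,1]^q$. With $S=\Phi(X_2,X_1)$, its \emph{profile} is
\[
 \mu(t)=E(H\mid S=t).
\]
The profile is defined without any model. The \emph{index model} is the statement $m=\mu\circ\Phi$. In the examples, bounded scores are understood to be rescaled into the unit cube.

\medskip\noindent\emph{Example 1 (Covariate differences).}
For $S=X_2-X_1$ and $L=\ind\{y_2>y_1\}$, the profile is the probability that one unit exceeds another, given their covariate differences. The index model contains every model $m=\mu_0\{\mathbf A(x_2-x_1)\}$, with $\mu_0$ and $\mathbf A$ unknown.

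\medskip\noindent\emph{Example 2 (Arm-specific multiple indices).}
Take $S=\mathbf A_2X_2+\mathbf A_1X_1$ with $q\times d$ matrices $\mathbf A_r$. The case $q=1$ is the model of \citet{xu2026}. For heteroscedastic Gaussian outcomes, the two indices are the difference of the means and the sum of the variances. Any $q$ can occur. For instance, let the outcome fall in one of $q$ ordered categories with fixed probabilities, and let severity within each category follow its own linear model.

\subsection{Multi-Index Conditional Imputation}\label{sec:fit}

Let $1/h$ be a positive integer and partition $[0,1]^q$ into cells of side $h$. Let $\mathcal H$ be the space of functions that are constant on cells, with the Lebesgue $L_2$ norm $\|\cdot\|$. Put
\[
 \chi_t(x_2,x_1)=h^{-q}\ind\{\Phi(x_2,x_1)\text{ lies in the cell of }t\}.
\]
For a kernel $D(y_2,y_1)$, define the pair histogram and its mean by
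\[
 \widetilde g[D](t)=\mathbb P(D\chi_t),\qquad g[D](t)=P(D\chi_t),
\]
where $\mathbb P$ averages over the labelled cross-arm pairs in use. Then $f_h=g[1]$ is the cell-averaged score density. With $g_h=g[L]$, the ratio $\mu_h=g_h/f_h$ is the conditional mean of $H$ given the cell. We use the convention $0/0=0$.

Fix reference probability measures $\nu_r$ on $\mathcal X_r$ and a constant $B\ge1$. For $u\in L_2(\nu_2)$ and $v\in L_2(\nu_1)$, define
\[
 (u\star v)(t)=\iint u(x_2)\chi_t(x_2,x_1)v(x_1)\,d\nu_2\,d\nu_1 .
\]
Let $\mathcal C\subset\mathcal H$ be the closed convex hull of
$\{u\star v:\|u\|_{L_2(\nu_2)}\|v\|_{L_2(\nu_1)}\le B\}$, and let $\Pi$ be the nearest-point projection onto $\mathcal C$.

To decompose $L$, choose $\ell$ with $2^\ell\le n/2<2^{\ell+1}$. Set aside $2^\ell-1$ labelled units from arm 2 as a pilot, with ordered outcomes $t_1\le\dots\le t_{2^\ell-1}$. Put $t_0=-\infty$ and $L(-\infty,\cdot)=0$. Let $R_l(y)$ be the number of pilot outcomes not exceeding $y$, rounded down to a multiple of $2^{\ell-l}$. Define
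\begin{equation}\label{eq:dyadic}
 L_l(y_2,y_1)=L(t_{R_l(y_2)},y_1)\quad(0\le l\le\ell),\qquad D_l=L_l-L_{l-1}.
\end{equation}
Using the remaining labelled units, compute
\begin{equation}\label{eq:fit}
 \widehat f=\Pi\widetilde g[1],\qquad
 \widehat g=\sum_{l=1}^{\ell}\Pi\widetilde g[D_l],\qquad
 \widehat\mu(t)=\mathop{\arg\min}_{0\le z\le1}|\widehat g(t)-z\widehat f(t)|,
\end{equation}
taking the smallest minimizer. Thus $\widehat\mu$ is the ratio $\widehat g/\widehat f$ clipped to $[0,1]$. It needs no denominator floor.

\subsection{Group and Aggregate Estimators}

Split each sample into two equal folds, taking all sample sizes even for convenience. For $v=1,2$, let $\mathbb P^v$ and $\mathbb Q^v$ average over the labelled and outer cross-arm pairs within fold $v$. Let $\widehat m^v$ be a $[0,1]$-valued fit and $\widehat w^v$ a weight, both computed from the other fold. Define
\begin{equation}\label{eq:estimator}
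 \widehat\Delta=\frac12\sum_{v=1}^2
 \left[\mathbb Q^v\widehat m^v+\mathbb P^v\{\widehat w^v(H-\widehat m^v)\}\right].
\end{equation}

In the nested design, $\widehat w^v=1$ and any fit from Section~\ref{sec:theory} may be used. In the shifted design, $\widehat m^v=\widehat\mu\circ\Phi$ and $\widehat w^v=\widehat w\circ\Phi$, where
\[
 \widehat w(t)=\mathop{\arg\min}_{0\le z\le W}|\widehat f^Q(t)-z\widehat f(t)|.
\]
Here $\widehat f^Q$ is the analogue of $\widehat f$ for the unlabelled pairs, and $W\ge1$ is an overlap bound. For prespecified weights $a_k$, the aggregate $\sum_ka_k\Delta_k$ is estimated by $\sum_ka_k\widehat\Delta_k$.

\section{Asymptotic Properties}\label{sec:theory}

Throughout, $n\ge16$ and $\lambda_h=2+q\log(1/h)$. We write $|A|$ for the Lebesgue measure of a set $A$.

\subsection{Assumptions and Profile Estimation}

\begin{assumption}[Sampling and monotonicity]\label{ass:sampling}
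The four samples are independent, and each is iid. The comparison $L$ is measurable, takes values in $[0,1]$, and is nondecreasing in $y_2$.
\end{assumption}

After an affine change of scale, this covers probabilistic comparisons, threshold contrasts and clipped differences.

\begin{assumption}[Score spread]\label{ass:spread}
The law of $X_r$ is at most $B\nu_r$. There is $\kappa\ge1$ such that, for every cell $A$,
\[
 \sup_{x_1}\nu_2\{x_2:\Phi(x_2,x_1)\in A\}\le\kappa|A|,\qquad
 \sup_{x_2}\nu_1\{x_1:\Phi(x_2,x_1)\in A\}\le\kappa|A|.
\]
\end{assumption}

Unless stated otherwise, $\kappa$ does not depend on $h$. With $\nu_r$ uniform on a cube, the two displayed bounds hold in Example~1, and in Example~2 when both matrices have rank $q$. They also hold for nonlinear scores such as the vector of absolute covariate differences.

\begin{assumption}[Profile continuity]\label{ass:holder}
For some $s\in(0,1]$ and $\Gamma\ge1$, $|\mu(t)-\mu(t')|\le\Gamma|t-t'|_\infty^s$ for all $t,t'$.
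\end{assumption}

\begin{theorem}[Profile estimation in arbitrary dimension]\label{thm:upper}
Under Assumptions~\ref{ass:sampling}--\ref{ass:spread}, there is an absolute constant $C$ such that the following hold.

\emph{(i) Cell profile.} For every $h$,
\[
 E\{P|\widehat\mu(S)-\mu_h(S)|\}^2
 \le E\|(\widehat\mu-\mu_h)f_h\|^2
 \le \frac{CB\kappa\lambda_h}{n}.
\]

\emph{(ii) Profile.} If Assumption~\ref{ass:holder} also holds and $h=1/\lceil n^{1/s}\rceil$, then
\[
 E\,P|\widehat\mu(S)-\mu(S)|
 \le\frac{\Gamma}{n}+C\left(\frac{B\kappa q\log n}{sn}\right)^{1/2}.
\]
\end{theorem}

\begin{remark}[The role of spread]
Let $\mathcal X_r=\{0,1\}^q$ with uniform $\nu_r$, and let $S$ record which attributes of the two units differ. Then $h=1/2$ and $\kappa=1$. Part (i) estimates all $2^q$ conditional comparisons with average error $O\{(Bq/n)^{1/2}\}$, with no structural assumption on them.

At the other extreme, $S=(X_2,X_1)\in[0,1]^{2d}$ has $\kappa=h^{-d}$. Balancing part (i) against the bias $h^s$ gives the exponent $s/(2s+d)$ of \citet{graham2021}. The bound thus pays polynomially only for directions of the score that one unit determines.
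\end{remark}

For any $s>0$, let $\|\mu\|_{C^s}$ be the maximum of the sup norms of the partial derivatives of order below $s$ and the H\"older seminorms, with exponent $s-\lceil s\rceil+1$, of those of order $\lceil s\rceil-1$.

\begin{theorem}[Exact minimax rate]\label{thm:lower}
Let $L=\ind\{y_2>y_1\}$, $\Phi=x_2+x_1$ and $n_1=n_2=n$, and let $\nu_r$ be uniform on $\mathcal X_r=[0,1/2]^q$. Fix $B,\Gamma\ge1$ and $0<s<q/2$. Let $\mathcal P$ consist of the pairs of arm laws that satisfy Assumption~\ref{ass:spread} and $\|\mu\|_{C^s}\le\Gamma$. Then
\[
 \inf_{\check\mu}\sup_{\mathcal P}E\,P|\check\mu(S)-\mu(S)|
 \asymp\left(\frac{\log n}{n}\right)^{1/2},
\]
where the infimum is over all estimators. The lower bound holds even if the covariate laws are known.
\end{theorem}

The range $s<q/2$ is exactly the range in which \eqref{eq:kernel} is slower than root-$n$. Throughout that range, the true cost of dimension in the rate is a factor $\sqrt{\log n}$.

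\subsection{Index Estimation and Growing Dimension}

Let $\{\Phi_\beta:\beta\in\mathcal B\}$ be a family of scores, with $\mathcal B\subset[-1,1]^b$. Suppose that $|\Phi_\beta-\Phi_{\beta'}|_\infty\le\Lambda|\beta-\beta'|_\infty$ everywhere, for some $\Lambda\ge1$. Take an $(h/\Lambda)$-net $\mathcal B_h\subset\mathcal B$ with at most $(3\Lambda/h)^b$ points.

On half of the labelled data, compute the fit \eqref{eq:fit} for each $\beta\in\mathcal B_h$, and put $\widehat m_\beta=\widehat\mu_\beta\circ\Phi_\beta$. Let $\mathbb P'$ average over $\lfloor n/2\rfloor$ disjoint pairs from the other half. Set $\widehat m=\widehat m_{\widehat\beta}$, where
\[
 \widehat\beta\in\mathop{\arg\min}_{\beta\in\mathcal B_h}\
 \max_{\beta',\beta''\in\mathcal B_h}
 \left|\mathbb P'\{(H-\widehat m_\beta)\operatorname{sign}(\widehat m_{\beta'}-\widehat m_{\beta''})\}\right|.
\]

\begin{theorem}[Unknown index]\label{thm:index}
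Suppose that Assumption~\ref{ass:sampling} holds, that every $\Phi_\beta$ satisfies Assumption~\ref{ass:spread}, and that $m=\mu\circ\Phi_{\beta_0}$ for some $\beta_0\in\mathcal B$ and some $\mu$ satisfying Assumption~\ref{ass:holder}. Then, for an absolute constant $C$,
\[
 E\,P|\widehat m-m|\le9\Gamma h^s+
 C\left\{\frac{B\kappa\lambda_h+b\log(3\Lambda/h)}{n}\right\}^{1/2}.
\]
For $h=1/\lceil n^{1/s}\rceil$, this is $O(\sqrt{\log n/n})$.
\end{theorem}

The theorem applies to Example~2 when the matrices are bounded and their $q$th singular values are bounded below. The coefficients need not be identified.

For Euclidean scores, $B\kappa$ is typically exponential in $q$. The next theorem removes this constant, together with the density assumptions, at a slower rate.

\begin{theorem}[Spectral structure and polynomial sample complexity]\label{thm:spectral}
Let Assumption~\ref{ass:sampling} hold with $\mathcal X_r=\mathbb R^d$ and $E|X_r|^2\le1$. Suppose that the conditional outcome laws satisfy
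\[
 m(x_2,x_1)=\mu(\mathbf A_2x_2+\mathbf A_1x_1)\qquad\text{for all }x_2,x_1\in\mathbb R^d.
\]
Here the unknown $q\times d$ matrices have rank $q$ and operator norm at most one, and $\mu$ satisfies Assumption~\ref{ass:holder} on $\mathbb R^q$. Put $\lambda=s^{-1}\log(2\Gamma dn)$. There are absolute constants $C_1,C_2,C$ such that the following hold.

\emph{(i) Structure of the link.} There is a complex measure $\varrho$ on $\{\xi\in\mathbb R^q:|\xi|\le e^{C_1\lambda}\}$, with total variation at most $C_1q\lambda$, such that
\[
 \sup_{|t|\le2\sqrt n}\left|\mu(t)-\int e^{2\pi i\xi^\top t}\,d\varrho(\xi)\right|\le\frac4n.
\]

\emph{(ii) Estimation.} Let $\mathcal F$ consist of the functions of $x=(x_2,x_1)$ of the form
\[
 \sum_\omega\{\alpha_\omega\cos(2\pi\omega^\top x)+\alpha'_\omega\sin(2\pi\omega^\top x)\},\qquad
 \sum_\omega(|\alpha_\omega|+|\alpha'_\omega|)\le C_2q\lambda,
\]
clipped to $[0,1]$, where $\omega\in e^{-C_2\lambda}\mathbb Z^{2d}$ and $|\omega|_\infty\le e^{C_2\lambda}$. A least-squares fit $\widehat m$ over $\mathcal F$, computed from $n$ disjoint labelled pairs, satisfies
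\[
 E\,P(\widehat m-m)^2\le C\left(\frac{q^2d\lambda^3}{n}\right)^{1/2}.
\]
\end{theorem}

A bound on the Fourier weight is usually assumed in order to escape the curse of dimensionality \citep{barron1994}. Part (i) shows that for pairwise comparisons such a bound is a consequence of the model.

\subsection{Group-Level Asymptotic Theory}

\begin{assumption}[Covariate shift and low-density geometry]\label{ass:shift}
\textnormal{(a)} The index model $m=\mu\circ\Phi$ holds on $\mathcal X_2\times\mathcal X_1$ for a prespecified score $\Phi$.

\textnormal{(b)} $Q_r\le B\nu_r$, and the law of $S$ under $Q$ has a density $w\le W$ with respect to its law under $P$.

\textnormal{(c)} For some $C_0,\tau>0$, $|\{t:0<f_h(t)\le u\}|\le C_0(u+h)^\tau$ for all $u>0$ and all $h$.
\end{assumption}

By Example~1, part (a) with the covariate-difference score allows unknown common index directions. Part (b) places no smoothness on $w$.

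Part (c) holds if the score has convex support and its density is at least a multiple of the $p$th power of the distance to the boundary, for some $p\ge1$. Indeed, a cell with $0<f_h\le u$ then lies within $O(u^{1/p}+h)$ of the boundary. For $q=1$, this includes the endpoint geometry of \citet{xu2026}.

Put $w=1$ in the nested design. In both designs define
\[
 \phi_{Xr}(x)=E_Q(m\mid X_r=x)-\Delta,\qquad
 \phi_{Yr}(o)=E\{w(S)(H-m)\mid O_r=o\}.
\]
Writing $X^{\mathrm{out}}_{ri}$ for the outer sample, put
\begin{align*}
 \mathbb L&=\sum_{r=1}^2\left\{\frac1{M_r}\sum_{i=1}^{M_r}\phi_{Xr}(X^{\mathrm{out}}_{ri})
 +\frac1{n_r}\sum_{i=1}^{n_r}\phi_{Yr}(O_{ri})\right\},\\
 \sigma^2&=\sum_{r=1}^2\left\{\frac{\Var_{Q_r}(\phi_{Xr})}{M_r}+\frac{\Var(\phi_{Yr})}{n_r}\right\}.
\end{align*}
To estimate $\sigma^2$, assign to each outer unit the mean of $\widehat m^v$ over its opposite-arm partners in the same fold. Assign to each labelled unit the corresponding mean of $\widehat w^v(H-\widehat m^v)$. Substituting the empirical variances of these values gives $\widehat\sigma^2$.

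\begin{theorem}[Root-$n$ estimation and asymptotic normality]\label{thm:clt}
Let Assumption~\ref{ass:sampling} hold.

\emph{(i) Shifted design.} Under Assumptions~\ref{ass:spread}--\ref{ass:shift}, with $h=1/\lceil n^{1/s}\rceil$,
\[
 E|\widehat\Delta-\Delta|\le Cn^{-1/2},
\]
where $C$ depends only on $(q,s,\Gamma,B,\kappa,W,C_0,\tau)$. For fixed laws, $\widehat\Delta-\Delta=\mathbb L+o_p(n^{-1/2})$.

\emph{(ii) Nested design.} The estimator is unbiased under every law, and
\[
 E(\widehat\Delta-\Delta-\mathbb L)^2\le\frac Cn\left\{E\,P(\widehat m^1-m)^2+\frac1n\right\}
\]
for an absolute constant $C$. Hence $\widehat\Delta-\Delta=\mathbb L+o_p(n^{-1/2})$ with the fit and conditions of Theorem~\ref{thm:index} and $h=1/\lceil n^{1/s}\rceil$. The same holds with the fit and conditions of Theorem~\ref{thm:spectral}, along any sequence of laws with $q^2d\lambda^3=o(n)$.

\emph{(iii) Normality.} In each of these three cases, if $n\sigma^2$ is bounded away from zero, then
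\[
 \widehat\sigma/\sigma\xrightarrow{p}1,\qquad
 (\widehat\Delta-\Delta)/\widehat\sigma\Rightarrow N(0,1).
\]
\end{theorem}

In the nested design, $\sigma^2$ is the variance that \citet{xu2026} obtain for one smooth index in fixed dimension. For fixed $s$ and $\Gamma$, part (ii) attains it with as many indices as covariates, provided $d=o(n^{1/3}/\log n)$.

\subsection{Fixed-$K$ Aggregation and Inference}

\begin{corollary}[Aggregate Wald inference]\label{cor:agg}
Let $K$ be fixed, and let the weights $a_k$ be deterministic and not all zero. If every group satisfies the conditions of Theorem~\ref{thm:clt}(iii), then
\[
 \frac{\sum_ka_k(\widehat\Delta_k-\Delta_k)}{(\sum_ka_k^2\widehat\sigma_k^2)^{1/2}}\Rightarrow N(0,1).
\]
The groups may have different scores, dimensions and designs.
\end{corollary}

\section{Conclusions and Discussion}\label{sec:discussion}

For monotone two-sample comparisons, reducing the pair score to one dimension improves the rate of estimation by at most a factor $\sqrt{\log n}$. Independence of the arms and spread of the score do the work that smoothness does in ordinary regression. The resulting fits are accurate enough for root-$n$ inference under an unknown and arbitrarily rough covariate shift.

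The results concern statistical error. The projection in \eqref{eq:fit} is a convex problem, but it has $h^{-q}$ unknowns, and we make no claim of computational efficiency or numerical performance. The bounds are integrated rather than pointwise, and the estimators use known bounds such as $B$, $W$ and $s$.

Theorem~\ref{thm:lower} concerns the profile without the index model. Within that model, constant links give only the parametric lower bound $n^{-1/2}$, and we do not know whether the logarithm in Theorem~\ref{thm:index} is needed. We also do not claim that $\sigma^2$ is the smallest variance attainable when the index model is known to hold.

\appendix
\section{Notation and Conventions}\label{app:A}

\subsection{Pair Averages and Operators}

For a square-integrable kernel $V(o_2,o_1)$ with values in a finite-dimensional space, put
\[
 V^\circ=V-E(V\mid O_2)-E(V\mid O_1)+PV.
\]
The Hoeffding decomposition writes $\mathbb PV-PV$ as a \emph{linear part}, the sum of two centred one-arm averages, plus the \emph{canonical part} $\mathbb PV^\circ$. For real $V$ and at least $n/2$ units per arm, orthogonality gives
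\begin{equation}\label{eq:hoeffding}
 \Var(\mathbb PV)\le2PV^2/n,\qquad E(\mathbb PV^\circ)^2\le4PV^2/n^2 .
\end{equation}

We identify a function on $\mathcal X_2\times\mathcal X_1$ with its integral operator from $L_2(\nu_1)$ to $L_2(\nu_2)$. The Schatten norm $\|\cdot\|_{S_p}$ is the $\ell_p$ norm of the singular values, and it dominates $\|\cdot\|_\op$. The Fourier transform is $\mathfrak F\varphi(\xi)=\int\varphi(x)e^{-2\pi i\xi^\top x}dx$. Constants $c,C$ may change from line to line.

\subsection{Quoted Inequalities}

For $p\ge2$, \citet{ball1994} prove that
\[
 \tfrac12(\|Z+Z'\|_{S_p}^2+\|Z-Z'\|_{S_p}^2)\le\|Z\|_{S_p}^2+(p-1)\|Z'\|_{S_p}^2.
\]
By symmetrization and induction, independent centred random operators $Z_i$ therefore satisfy
\begin{equation}\label{eq:type}
 E\Big\|\sum_iZ_i\Big\|_{S_p}^2\le4p\sum_iE\|Z_i\|_{S_p}^2 .
\end{equation}

For independent uniform signs $\epsilon_j$, put $\epsilon_T=\prod_{j\in T}\epsilon_j$. For $p\ge2$ and real $b_T$, the inequality of \citet{bonami1970} states that
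\begin{equation}\label{eq:bonami}
 \Big(E\Big|\sum_Tb_T\epsilon_T\Big|^p\Big)^{2/p}\le\sum_T(p-1)^{|T|}b_T^2 .
\end{equation}

If $\xi$ is uniform on a set of size $N\ge2$, Fano's inequality gives
\begin{equation}\label{eq:fano}
 E\max_x\Pr(\xi=x\mid\mathcal D)\le\{I(\xi;\mathcal D)+\log2\}/\log N,
\end{equation}
where $I$ denotes mutual information.

\section{Auxiliary Lemmas}\label{app:B}

\subsection{Decomposition of the Comparison}

Call a kernel $D$ \emph{factorable} if it is a finite sum $\sum_j\alpha_j(y_2)\beta_j(y_1)$ with $\sum_j\alpha_j^2\le1$ and $\sum_j\beta_j^2\le1$ pointwise. Such a kernel satisfies $|D|\le1$. The constant kernel $1$ is factorable.

\begin{lemma}[Dyadic Decomposition]\label{lem:dyadic}
Under Assumption~\ref{ass:sampling}, for any $\ell\ge1$, the kernels in \eqref{eq:dyadic} satisfy $0=L_0\le L_1\le\dots\le L_\ell\le L$. Each $D_l$ is factorable. Moreover, $E\,P(L-L_l)\le2^{-l}$, where $E$ is over the pilot.
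\end{lemma}

\begin{proof}
We have $R_0=0$, $R_{l-1}\le R_l$ and $t_{R_l(y)}\le y$, which gives the ordering. Put $k=2^{\ell-l}$. The values $R_l$ and $R_{l-1}$ differ exactly when $R_l$ is an odd multiple of $k$. Hence
\[
 D_l=\sum_{j\text{ odd}}\ind\{R_l(y_2)=jk\}\,\{L(t_{jk},y_1)-L(t_{(j-1)k},y_1)\}.
\]
The indicators are disjoint, and the increments are nonnegative with sum at most one. So $D_l$ is factorable.

Pool the pilot with an independent $Y_2$, and sort the values as $z_1\le\dots\le z_{2^\ell}$, breaking ties at random. Put $z_j=-\infty$ for $j\le0$. Given the sorted values, the position $I$ of $Y_2$ is uniform. At least $I-1$ pilot outcomes do not exceed $Y_2$, so $R_l(Y_2)\ge I-k$. Also $t_j\ge z_j$. For each $y_1$, the conditional mean of $L-L_l$ is therefore at most
\[
 2^{-\ell}\sum_{i=1}^{2^\ell}\{L(z_i,y_1)-L(z_{i-k},y_1)\}\le k2^{-\ell}=2^{-l}.\qedhere
\]
\end{proof}

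\subsection{Projection and Ratio Bounds}

\begin{lemma}[Projected Pair Histogram]\label{lem:projection}
Let Assumption~\ref{ass:spread} hold, and let $\mathbb P$ use independent iid samples with at least $n/2$ units per arm. Every bounded kernel $D$ satisfies $\|g[D]\|^2\le B\kappa PD^2$. If $D$ is deterministic and factorable, then
\[
 E\|\Pi\widetilde g[D]-g[D]\|^2\le\frac{CB\kappa\lambda_h}{n}(PD^2)^{1/2}
\]
for an absolute constant $C$.
\end{lemma}

\begin{proof}
Let $V(o_2,o_1)\in\mathcal H$ be the function $t\mapsto D(y_2,y_1)\chi_t(x_2,x_1)$. Write $\widetilde g[D]-g[D]=U_1+U_2$, with linear part $U_1$ and canonical part $U_2=\mathbb PV^\circ$.

\emph{Linear part.} Assumption~\ref{ass:spread} gives $E(\chi_t\mid O_r)\le B\kappa$. By Cauchy--Schwarz,
\[
 \{E(D\chi_t\mid O_r)\}^2\le B\kappa E(D^2\chi_t\mid O_r).
\]
Since $\int\chi_t\,dt=1$, we obtain $E\|E(V\mid O_r)\|^2\le B\kappa PD^2$. Jensen's inequality gives the first assertion, and independence gives
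\begin{equation}\label{eq:linear}
 E\|U_1\|^2\le4B\kappa PD^2/n.
\end{equation}

\emph{Canonical part.} For $\psi\in\mathcal H$, let $\mathsf T\psi$ be the operator with kernel $\psi\circ\Phi=\int\psi(t)\chi_t\,dt$. Then $\langle\psi,u\star v\rangle=\langle u,(\mathsf T\psi)v\rangle_{L_2(\nu_2)}$, so
\begin{equation}\label{eq:dual}
 \sup_{\phi\in\mathcal C}|\langle\psi,\phi\rangle|\le B\|\mathsf T\psi\|_\op .
\end{equation}

The row and column integrals of the nonnegative kernel $\chi_t$ are at most $\kappa$. The Schur test gives $\|\chi_t\|_\op\le\kappa$, and direct integration gives $\|\chi_t\|_{S_2}^2\le\kappa h^{-q}$. With $p=\lambda_h$, it follows that
\[
 \|\chi_t\|_{S_p}\le(\kappa^{p-2}\cdot\kappa h^{-q})^{1/p}\le e\kappa .
\]
Now $\mathsf TV(o_2,o_1)=D(y_2,y_1)\chi_t$ with $t=\Phi(x_2,x_1)$. Each of the four terms of $\mathsf TV^\circ$ therefore has root-mean-square $S_p$ norm at most $e\kappa(PD^2)^{1/2}$.

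Given arm 1, the sums $\sum_j\mathsf TV^\circ(O_{2i},O_{1j})$ are centred and independent over $i$. Given $O_{2i}$, the terms of each such sum are centred and independent over $j$. Two applications of \eqref{eq:type} yield
\[
 E\|\mathsf TU_2\|_{S_p}^2\le\frac{(4p)^2}{(n/2)^2}\,16e^2\kappa^2PD^2.
\]
Consequently,
\begin{equation}\label{eq:canonical}
 E\|\mathsf TU_2\|_\op\le32e\kappa\lambda_h(PD^2)^{1/2}/n .
\end{equation}

\emph{Projection.} Let $D=\sum_j\alpha_j\beta_j$ be factorable, and let $p_r\le B$ be the $\nu_r$-density of $X_r$. Put
\[
 u_j(x)=p_2(x)E\{\alpha_j(Y_2)\mid X_2=x\},\qquad
 v_j(x)=p_1(x)E\{\beta_j(Y_1)\mid X_1=x\}.
\]
Independence of the arms gives $g[D]=\sum_ju_j\star v_j$. Both $\sum_j\|u_j\|^2_{L_2(\nu_2)}$ and $\sum_j\|v_j\|^2_{L_2(\nu_1)}$ are at most $B$. By Cauchy--Schwarz, $\sum_j\|u_j\|_{L_2(\nu_2)}\|v_j\|_{L_2(\nu_1)}\le B$, so $g[D]\in\mathcal C$.

Let $\delta=\Pi\widetilde g[D]-g[D]$. The variational inequality for a convex projection and \eqref{eq:dual} give
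\[
 \|\delta\|^2\le\langle U_1+U_2,\delta\rangle\le\|U_1\|\,\|\delta\|+2B\|\mathsf TU_2\|_\op .
\]
Thus $\|\delta\|^2\le\|U_1\|^2+4B\|\mathsf TU_2\|_\op$. Take expectations, and use \eqref{eq:linear}, \eqref{eq:canonical} and $PD^2\le1$.
\end{proof}

\begin{lemma}[Ratio Bound]\label{lem:ratio}
Let $g=z_0f$ with $z_0\in[0,W]$, and let $\widehat z$ minimize $|\widehat g-z\widehat f|$ over $z\in[0,W]$. Then
$|(\widehat z-z_0)f|\le2|\widehat g-g|+2W|\widehat f-f|$.
\end{lemma}

\begin{proof}
On $[0,W]$, the functions $|\widehat g-z\widehat f|$ and $|g-zf|$ differ by at most $|\widehat g-g|+W|\widehat f-f|$. The first is minimized at $\widehat z$, and the second vanishes at $z_0$.
\end{proof}

\section{Proofs of Main Results}\label{app:C}

\subsection{Profile and index estimation}

\paragraph{Proof of Theorem~\ref{thm:upper}.}
By Lemma~\ref{lem:dyadic}, $0\le D_l\le L-L_{l-1}\le1$, so $E(PD_l^2)^{1/2}\le2^{(1-l)/2}$. Also $E\,P(L-L_\ell)^2\le2^{-\ell}\le4/n$. We have
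\[
 \widehat g-g_h=\sum_{l=1}^\ell(\Pi\widetilde g[D_l]-g[D_l])-g[L-L_\ell].
\]
Apply Lemma~\ref{lem:projection} conditionally on the pilot, and then Minkowski's inequality:
\[
 (E\|\widehat g-g_h\|^2)^{1/2}
 \le\left(\frac{CB\kappa\lambda_h}{n}\right)^{1/2}\sum_{l\ge1}2^{(1-l)/4}
 +\left(\frac{4B\kappa}{n}\right)^{1/2}.
\]
The same lemma with $D=1$ gives $E\|\widehat f-f_h\|^2\le CB\kappa\lambda_h/n$. Lemma~\ref{lem:ratio} now proves the second inequality in (i).

The first inequality follows from $P|\widehat\mu(S)-\mu_h(S)|=\int|\widehat\mu-\mu_h|f_h$ and Cauchy--Schwarz on the unit cube. For (ii), $\mu_h$ is an average of $\mu$ over a cell, so $|\mu_h(S)-\mu(S)|\le\Gamma h^s\le\Gamma/n$ almost surely. \qed

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Theorem~\ref{thm:upper} gives the upper bound, with $\kappa=2^q$. When $s>1$ it is applied with exponent one and constant $q\Gamma$.

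For the lower bound we hide about $n/\log n$ frequencies in the outcome laws. Each is too weak to be located, but together they have a visible effect on the profile. Complex Riesz products \citep{zygmund1959} keep the perturbations bounded.

\emph{Step 1: the prior.}
Fix $\gamma\in(1/q,1/(2s))$ and a constant $C_*$ to be chosen. Put
\[
 F=\lceil n^\gamma\rceil,\qquad J=\lceil C_*n/\log n\rceil,\qquad\theta=J^{-1/2}.
\]
The constants $c,C$ in this proof do not depend on $C_*$ or $n$, and $n$ is taken large.

Choose disjoint sets $\Xi_1,\dots,\Xi_J\subset\{F,\dots,2F-1\}^q$, each of size $\lfloor F^q/J\rfloor\ge n^{\gamma q-1}$. Independently draw $\xi_j$ uniformly from $\Xi_j$ and uniform signs $\epsilon_{1j},\epsilon_{2j}$. Put $c_j(x)=\cos(2\pi\xi_j^\top x)$ and
\[
 \rho_r=\operatorname{Im}\prod_{j=1}^J(1+i\theta\epsilon_{rj}c_j)
 =\sum_{|T|\text{ odd}}(-1)^{(|T|-1)/2}\theta^{|T|}\epsilon_{rT}c_T,
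\]
where $\epsilon_{rT}$ and $c_T$ are products over $j\in T$. Then $|\rho_r|\le(1+1/J)^{J/2}<2$.

Fix a nonzero smooth $\varphi$ with values in $[0,1]$ and compact support in $(0,1/4)^q$. Let $X_r\sim\nu_r$. With $(v_0,v_1,v_2)=(1,-2,1)$, set
\[
 \Pr(Y_r=2k+r\mid X_r=x)=\{1+v_k\varphi(x)\rho_r(x)/8\}/3,\qquad k=0,1,2.
\]
All these probabilities are at least $1/6$. Over the six pairs $k\ge k'$, the sums of $v_k$, $v_{k'}$ and $v_kv_{k'}$ are $0$, $0$ and $3$. Hence $m=2/3+(\varphi\rho_2)(x_2)(\varphi\rho_1)(x_1)/192$. Writing $f$ for the density of $S$, we get
\begin{equation}\label{eq:profileG}
 \mu=\frac23+\frac{4^q}{192}\,\frac Gf,\qquad G=(\varphi\rho_2)*(\varphi\rho_1).
\end{equation}
The function $G$ is supported in a fixed compact subset of $(0,1/2)^q$, where $f(t)=\prod_k4t_k$ is smooth and positive.

\emph{Step 2: moments.}
We claim that, for every multi-index $\alpha$ and every $p\ge2$,
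\begin{equation}\label{eq:moments}
 \sup_tE|\partial^\alpha G(t)|^p\le C_{p,\alpha}(\theta F^{|\alpha|})^p .
\end{equation}
Condition on the frequencies and write $e_\eta(x)=e^{2\pi i\eta^\top x}$. The product $c_T$ is the average of $e_\eta$ over the signed sums $\eta=\sum_{j\in T}\pm\xi_j$. Let $\eta$ and $\eta'$ be such sums for nonempty $T$ and $T'$. Differentiating the first factor and integrating by parts gives
\[
 |\partial^\alpha\{(\varphi e_\eta)*(\varphi e_{\eta'})\}(t)|
 \le C(F|T|)^{|\alpha|}(1+|\eta-\eta'|)^{-q}.
\]

Fix $\eta$. Average $(1+|\eta-\eta'|)^{-2q}$ over the signs in $\eta'$, and sum over sets $T'$ of size $l'$. The result is at most $CJ^{l'-1}/l'!$. To see this, pass to ordered tuples, and fix the signs and all indices but the last. As the last index varies, $\eta-\eta'$ runs over distinct points of $\mathbb Z^q$, and $\sum_{z\in\mathbb Z^q}(1+|z|)^{-2q}<\infty$.

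Jensen's inequality and \eqref{eq:bonami}, applied to the $2J$ signs, now give
\[
 \{E|\partial^\alpha G(t)|^p\}^{2/p}
 \le CF^{2|\alpha|}\sum_{l,l'\ge1}\left(\frac{p-1}{J}\right)^{l+l'}
 l^{2|\alpha|}\frac{J^l}{l!}\frac{J^{l'-1}}{l'!}
 \le\frac{C_{p,\alpha}F^{2|\alpha|}}{J}.
\]
This proves \eqref{eq:moments}.

\emph{Step 3: smoothness.}
Put $G_F(t)=G(t/F)$ and $k=\lceil s\rceil$. By \eqref{eq:moments}, $E\|G_F\|_{W^{k+1,p}}^p\le C_pF^q\theta^p$. For $p>q$, the Sobolev space $W^{k+1,p}(\mathbb R^q)$ embeds continuously in the space of functions with bounded derivatives up to order $k$. Rescaling gives
\[
 E\|G\|_{C^s}^p\le C_pF^q(F^s\theta)^p .
\]
Since $\gamma s<1/2$, this is $O(1/n)$ for a large fixed $p$. By \eqref{eq:profileG} and Markov's inequality, $\|\mu-2/3\|_{C^s}\le1/3$ except with probability $O(1/n)$. The prior thus gives $\mathcal P$ probability $1-O(1/n)$.

\emph{Step 4: posterior variance.}
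Let $\psi=\sum_j\epsilon_{2j}\epsilon_{1j}c_j$, so that $\|\psi\|^2=J/2$ on the unit cube. After averaging over the signs, only $T=T'=\{j\}$ contributes to the inner product of $G$ with the $j$th term of $\psi$. Therefore
\[
 E\langle G,\psi\rangle
 =\frac{\theta^2}{4}\sum_jE\operatorname{Re}\big[\{\mathfrak F\varphi(0)+\mathfrak F\varphi(2\xi_j)\}^2\big]
 \ge c_0:=\frac{\{\mathfrak F\varphi(0)\}^2}{8},
\]
because $\mathfrak F\varphi$ vanishes at infinity.

Let $\mathcal D$ denote the data. Changing $\xi_j$ alone changes $\rho_r$ by at most $4\theta$. The Kullback--Leibler divergence between the two resulting data laws is at most $Cn\theta^2$. Since $\xi_j$ is independent of the other prior variables,
\[
 I(\xi_j;\mathcal D)\le I(\xi_j;\mathcal D\mid\text{other variables})\le C\log n/C_* .
\]
By \eqref{eq:fano}, $E\max_x\Pr(\xi_j=x\mid\mathcal D)\le C/C_*$ for large $n$.

Put $\bar\psi=E(\psi\mid\mathcal D)$ and $\bar G=E(G\mid\mathcal D)$. The coefficient of $\bar\psi$ on the cosine with frequency $x\in\Xi_j$ has absolute value at most $\Pr(\xi_j=x\mid\mathcal D)$. Orthogonality gives $E\|\bar\psi\|^2\le CJ/C_*$, while \eqref{eq:moments} gives $E\|\bar G\|^2\le C\theta^2$. Hence
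\[
 E\langle\bar G,\psi\rangle=E\langle\bar G,\bar\psi\rangle\le CC_*^{-1/2}\le c_0/2
\]
once $C_*$ is fixed large enough. Thus $E\langle G-\bar G,\psi\rangle\ge c_0/2$, and Cauchy--Schwarz yields $E\|G-\bar G\|^2\ge c_0^2\theta^2/2$.

\emph{Step 5: absolute error.}
Let $G'$ be a conditionally independent copy of $G$ given $\mathcal D$. Then $E\int|G-G'|^2\ge c_0^2\theta^2$, and $E\int|G-G'|^4\le C\theta^4$ by \eqref{eq:moments}. H\"older's inequality gives
\[
 E\int|G-G'|\ge\frac{(E\int|G-G'|^2)^{3/2}}{(E\int|G-G'|^4)^{1/2}}\ge c\theta .
\]
By the triangle inequality, every estimator $\check G$ has $E\int|\check G-G|\ge c\theta/2$.

By \eqref{eq:profileG}, the Bayes risk of every $\check\mu$ is then at least a constant multiple of $\theta$. We may assume $0\le\check\mu\le1$, so the prior mass outside $\mathcal P$ contributes only $O(1/n)$. Since $\theta\asymp\sqrt{\log n/n}$ and the covariate laws were fixed throughout, the theorem follows. \qed

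\paragraph{Proof of Theorem~\ref{thm:index}.}
Let $\beta_*\in\mathcal B_h$ be within $h/\Lambda$ of $\beta_0$. If two covariate pairs have $\Phi_{\beta_*}$ in the same cell, their true scores differ by at most $3h$. The cell profile for $\Phi_{\beta_*}$ is therefore within $3\Gamma h^s$ of $m$ almost surely. By Theorem~\ref{thm:upper}(i), the error $e_*=P|\widehat m_{\beta_*}-m|$ satisfies
\[
 Ee_*\le3\Gamma h^s+C(B\kappa\lambda_h/n)^{1/2}.
\]

Let $\delta$ be the largest absolute deviation between $\mathbb P'$ and $P$ over the at most $|\mathcal B_h|^3$ functions in the selection rule. Given the first half of the data, these functions are fixed and bounded by one. Hoeffding's inequality gives $E\delta\le C\{b\log(3\Lambda/h)/n\}^{1/2}$.

The selection criterion at $\beta_*$ is at most $e_*+\delta$, so the same is true at $\widehat\beta$. With $\phi=\operatorname{sign}(\widehat m-\widehat m_{\beta_*})$,
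\[
 P|\widehat m-\widehat m_{\beta_*}|
 =P\{(H-\widehat m_{\beta_*})\phi\}-P\{(H-\widehat m)\phi\}\le2e_*+2\delta .
\]
Hence $P|\widehat m-m|\le3e_*+2\delta$, and the result follows. \qed

\paragraph{Proof of Theorem~\ref{thm:spectral}.}
For (i), we apply Lemma~\ref{lem:dyadic} to an artificial design. Put
\[
 h=(\Gamma n)^{-1/s}q^{-1/2},\qquad T=2qn^{3/2},\qquad
 \ell=\lceil\log_2\{n(2T/h)^q\}\rceil\le Cq\lambda .
\]
Let $Z_2,Z_1$ be independent and uniform on $\mathbb I=[-T,T]^q$. Draw $Y_r$ from its conditional law at $\mathbf A_r^+Z_r$, where $\mathbf A_r^+$ is a right inverse of $\mathbf A_r$. Then $E(H\mid Z_2,Z_1)=\mu(Z_2+Z_1)$. By Lemma~\ref{lem:dyadic}, some realization of the pilot gives $L=\sum_{l\le\ell}D_l+R$, with factorable $D_l$, $R\ge0$ and $ER\le2^{-\ell}$.

For a bounded kernel $D$, define
\[
 G_D(t)=(2T)^{-q}\int E(D\mid Z_2=z,Z_1=t-z)\,\ind_{\mathbb I}(z)\ind_{\mathbb I}(t-z)\,dz .
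\]
If $D$ is factorable, then $G_D=\sum_ju_j*v_j$, with $\sum_j\int u_j^2\le1$ and $\sum_j\int v_j^2\le1$. Plancherel's theorem and Cauchy--Schwarz give $\int|\mathfrak FG_D|\le1$. Thus $G_0=\sum_lG_{D_l}$ satisfies $\int|\mathfrak FG_0|\le\ell$.

Let $k_h\le h^{-q}$ be the $N(0,h^2I_q)$ density. Since $G_R\ge0$ and $\int G_R\le(2T)^q2^{-\ell}\le h^q/n$, we have $0\le G_R*k_h\le1/n$. Next, $G_L(t)=\mu(t)\prod_j\{1-|t_j|/(2T)\}_+$. For $|t|\le2\sqrt n$, it follows that
\[
 |G_L*k_h(t)-\mu(t)|\le\Gamma(h\sqrt q)^s+\frac{q(|t|+h)}{2T}\le\frac2n .
\]
So $G_0*k_h$ is within $3/n$ of $\mu$ on this ball.

Let $\varrho$ have density $\mathfrak FG_0(\xi)e^{-2\pi^2h^2|\xi|^2}$ on $\{|\xi|\le n\ell/h\}$. In the inversion formula for $G_0*k_h$, the omitted frequencies contribute at most $\ell e^{-2\pi^2n^2\ell^2}\le1/n$. Since $n\ell/h\le e^{C\lambda}$, part (i) follows.

For (ii), substitute $t=\mathbf A_2x_2+\mathbf A_1x_1$ in (i) and take real parts. Round each frequency $(\mathbf A_2^\top\xi,\mathbf A_1^\top\xi)$ to the grid. If $C_2$ is large enough, rounding changes the function by at most $1/n$ on $\{|x_2|,|x_1|\le\sqrt n\}$, and the clipped result lies in $\mathcal F$. The complement of this set has probability at most $2/n$. Hence $\inf_{\phi\in\mathcal F}P(\phi-m)^2\le C/n$.

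The dictionary has at most $e^{Cd\lambda}$ elements, each bounded by one. Symmetrization, the contraction principle \citep[Theorem~4.12]{ledoux1991} and the sub-Gaussian maximal inequality bound the expected uniform deviation of the empirical squared loss over $\mathcal F$ by $Cq\lambda(d\lambda/n)^{1/2}$. Finally,
\[
 P(H-\phi)^2=P(H-m)^2+P(\phi-m)^2,
\]
so the risk of the least-squares fit is at most the approximation error plus twice this deviation. \qed

\subsection{Inference}

\paragraph{Proof of Theorem~\ref{thm:clt}.}
Fix a fold and drop its superscript. Put $e_1=\widehat m-m$ and $e_2=\widehat w(H-\widehat m)-w(H-m)$. The term for this fold in \eqref{eq:estimator}, minus $\Delta$, equals
\begin{equation}\label{eq:expansion}
 (\mathbb Q-Q)m+\mathbb P\{w(H-m)\}+(\mathbb Q-Q)e_1+(\mathbb P-P)e_2+R,
\end{equation}
where $R=Qe_1-P(\widehat we_1)$.

Averaged over the two folds, the linear parts of the first two terms equal $\mathbb L$. Their canonical parts have second moment $O(n^{-2})$ by \eqref{eq:hoeffding}. Given the other fold, the third and fourth terms are centred, and their variances sum to at most
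\begin{equation}\label{eq:empirical}
 2(Qe_1^2+Pe_2^2)/n .
\end{equation}

In the nested design, $R=0$ and $e_2=-e_1$. This proves unbiasedness and the bound in (ii). Its consequences follow from Theorems~\ref{thm:index} and~\ref{thm:spectral}, using $e_1^2\le|e_1|$.

In the shifted design, let $w_h$ be the conditional mean of $w(S)$ given the cell. The cell-averaged density of $S$ under $Q$ is $w_hf_h$. Apply Lemma~\ref{lem:projection} with $D=1$ under $P$ and under $Q$, followed by Lemma~\ref{lem:ratio}. Together with Theorem~\ref{thm:upper}, this gives
\begin{equation}\label{eq:nuisance}
 E\|(\widehat w-w_h)f_h\|^2+E\|(\widehat\mu-\mu_h)f_h\|^2\le C\log n/n .
\end{equation}

Since $e_1$ is a function of $S$, we have $R=P\{(w-\widehat w)e_1\}$. Replacing $\mu$ by $\mu_h$ changes this by at most $W\Gamma/n$, and $\widehat\mu-\mu_h$ is constant on cells. Therefore
\[
 |R|\le\int|w_h-\widehat w|\,|\widehat\mu-\mu_h|\,f_h+W\Gamma/n .
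\]
Split the integral at $f_h=u$. Use \eqref{eq:nuisance} and Cauchy--Schwarz where $f_h>u$, and Assumption~\ref{ass:shift}(c) elsewhere:
\[
 E|R|\le\frac{C\log n}{nu}+WC_0u(u+h)^\tau+\frac{W\Gamma}{n}.
\]
With $u=n^{-1/2}\log^2n$, this is $o(n^{-1/2})$ uniformly over the stated class. The other terms of \eqref{eq:expansion} have second moment $O(W^2/n)$, which proves the uniform bound in (i).

For fixed laws, $P|w_h(S)-w(S)|\to0$. This is clear for continuous $w$. It extends to all bounded $w$ because continuous functions are dense in $L_1$ and conditional expectation is a contraction. By \eqref{eq:nuisance}, boundedness and $Qe_1^2\le WPe_1^2$, we get $E(Qe_1^2+Pe_2^2)\to0$. Then \eqref{eq:empirical} gives the expansion in (i).

For (iii), note that $E(\phi_{Yr}\mid X_r)=0$, so $\Var(\mathbb L)=\sigma^2$ in both designs. Grouped by original unit, $\mathbb L$ is a sum of independent centred terms bounded by $C/n$. Since $n\sigma^2$ is bounded below, the Lindeberg condition holds and $\mathbb L/\sigma\Rightarrow N(0,1)$.

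Each value entering $\widehat\sigma^2$ differs from $\phi_{Xr}+\Delta$ or $\phi_{Yr}$ at that unit by an error with mean square at most $C\{E(Qe_1^2+Pe_2^2)+1/n\}$, which tends to zero. All these variables are bounded. Hence each empirical variance is consistent, and $n(\widehat\sigma^2-\sigma^2)\to0$ in probability. Slutsky's theorem completes the proof. \qed

\paragraph{Proof of Corollary~\ref{cor:agg}.}
The variables $(\widehat\Delta_k-\Delta_k)/\sigma_k$ are independent and asymptotically standard normal. The coefficients $a_k\sigma_k/(\sum_ja_j^2\sigma_j^2)^{1/2}$ form a deterministic unit vector. Along any subsequence on which this vector converges, the corresponding linear combination tends to $N(0,1)$. By compactness, the same holds along the whole sequence. Finally, $\widehat\sigma_k/\sigma_k\to1$ in probability for each $k$. \qed

\end{document}
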